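# How much distribution-independence does it take to tame nasty noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Huang, Malkin and Servedio showed that an efficient learner which tolerates *malicious* noise under all distributions can be made to tolerate *nasty* noise, and that this fails for a single fixed distribution. We ask how far the hypothesis "under all distributions" can be weakened. Assuming one-way functions exist, we give three separations, each with a converse.

1. **Almost all targets.** There is a class with an efficient $n$-sample learner that, under *every* distribution on $\{\pm1\}^d$, tolerates constant malicious noise on all but a $2^{-n/\mathrm{poly}(d)}$ fraction of the targets. Yet the class cannot be weakly learned under the uniform distribution with nasty noise of rate $1/\mathrm{poly}(d)$. So no family of $2^{n/\mathrm{poly}(d)}$ distributions suffices for the equivalence. An explicit family of $2^{O(nd^2)}$ distributions does suffice.

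2. **A sharp threshold.** Suppose a learner tolerates malicious rate $\eta$ under all distributions whose density is at least $\sigma$ times uniform. If $\sigma<\eta/(1-\eta)$, it can be made to tolerate constant nasty noise under every distribution. If $\sigma>\eta/(1-\eta)$, even inverse-polynomial nasty noise can be intractable.

3. **Symmetric families.** For a convex, permutation-invariant family, the nasty rate that can be guaranteed is governed by one quantity: the fraction of the domain on which a member can lower its density to $\Theta(\eta)$.

## 1 Introduction

Two classical models describe adversarial corruption of a PAC learner's data. Under *malicious noise* [Val85, KL93], chance decides which examples the adversary may rewrite. Under *nasty noise* [BEK02], the adversary decides. In effect, the first adversary can only add examples, while the second can also remove them.

Blanc, Huang, Malkin and Servedio [BHMS25] compared the two models for efficient learners. For distribution-independent learning they proved an equivalence: error $\varepsilon$ at malicious rate $\eta$ yields error about $\varepsilon(1-\eta)+\eta$ at nasty rate $\eta$. For the uniform distribution they proved, assuming one-way functions, that the two tolerable rates can differ by any constant factor.

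**This paper: between one distribution and all of them.** Their equivalence treats the removal of examples as a change of distribution, and it assumes a learner that succeeds on every pair of distribution and target. Their separation uses a learner that knows the distribution exactly. Many learners lie in between. They may handle all product distributions, or all distributions comparable to a reference measure, or every distribution but only typical targets.

> **Question:** Under how many distributions, and under which ones, must a learner tolerate malicious noise before it can be made to tolerate nasty noise?

As in [BHMS25], the question is computational. Given unlimited time, minimizing disagreements achieves error $O(\eta)$ in both models.

### 1.1 Overview of results

Let $U$ be the uniform distribution on $X=\{\pm1\}^d$, and write
$$\eta^*:=\eta/(1-\eta).$$
This is the smallest error that deterministic hypotheses can guarantee in general at malicious rate $\eta$ [KL93].

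**How many distributions.** Our first result shows that the equivalence breaks down once the learner may miss an exponentially small fraction of the targets.

**Theorem 1** (Almost all targets are not enough, informal version of Theorem 5). *Assume one-way functions exist. For every polynomial $t=t(d)$ there are a class $\mathcal C$ and an efficient learner, which uses $n=t\cdot\mathrm{poly}(d)$ examples and is told nothing about the distribution, such that:*

*(a) under every distribution, it learns all but a $2^{-t}$ fraction of $\mathcal C$ to error $\eta^*+o(1)$ at malicious rate $\eta$; but*

*(b) under $U$, at nasty rate $1/\mathrm{poly}(d)$, no efficient algorithm reaches accuracy 51% on a non-negligible fraction of $\mathcal C$.*

The factor $\mathrm{poly}(d)$ in $n$ does not depend on $t$.

By a union bound, for *any* family of $2^{t-1}$ distributions, half of $\mathcal C$ is learned in the usual worst-case sense under all members at once. So the equivalence fails for the family of all product distributions, and for the family of all distributions sampled by circuits of size $d^{100}$. The two rates here are a constant and an inverse polynomial, whereas their ratio in [BHMS25] is a constant.

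The relation between $t$ and $n$ is optimal up to the factor $\mathrm{poly}(d)$.

**Theorem 2** (Tightness of Theorem 1, informal version of Theorem 6). *There is an explicit family of $2^{O(nd^2)}$ distributions such that any $n$-sample learner tolerating malicious rate $\eta$ under this family can be made to tolerate nasty rate $\eta$ under every distribution.*

Thus the equivalence first becomes possible when the description length of the allowed distributions reaches roughly the learner's sample size.

**Which distributions.** A large family need not suffice either. Let
$$\mathbb F_\sigma=\{D: D(x)\ge\sigma U(x)\text{ for all }x\}.$$
The two settings of [BHMS25] are $\sigma=0$ and $\sigma=1$. We locate the transition between them exactly.

**Theorem 3** (Sharp threshold, informal version of Theorem 7). *Fix constants $0<\eta<1/4$ and $\sigma$.*

*(a) If $\sigma<\eta^*$, efficient learning over $\mathbb F_\sigma$ at malicious rate $\eta$ implies efficient distribution-independent learning at a constant nasty rate.*

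*(b) If $\sigma>\eta^*$ and one-way functions exist, it does not imply efficient learning over $\mathbb F_\sigma$ even at nasty rate $1/\mathrm{poly}(d)$.*

Intermediate behavior also occurs. Call a family $\mathbb D$ *symmetric* if it is invariant under all permutations of $X$. For example, every $f$-divergence ball around $U$ is convex and symmetric. Define
$$a_{\mathbb D}(s):=\max\{U(A):\ A\subseteq X,\ D(A)\le s\,U(A)\text{ for some }D\in\mathbb D\}.$$

**Theorem 4** (Symmetric families, informal version of Theorem 8). *Let $\mathbb D$ be convex and symmetric. Efficient learning over $\mathbb D$ at malicious rate $\eta$ implies efficient learning under $U$ at nasty rate $\min\{a_{\mathbb D}(\eta/2),\eta/2\}$. If one-way functions exist, it does not imply this at rate $16\,a_{\mathbb D}(8\eta)+1/\mathrm{poly}(d)$.*

For example, for the family defined by $\mathbb E_{x\sim U}[(U(x)/D(x))^p]\le2$ with $p\geq 1$, the best rate that can be guaranteed is $\Theta_p(\eta^p)$.

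### 1.2 Related work

The closest work is [BHMS25]. From it we take the idea of writing a pseudorandom function's key with a sparse list-decodable code, which a nasty adversary can erase. We also use its division of the domain into a key side and a value side (Section 6), and its view of deletion as a change of distribution.

Later work of Blanc [Bla26] and of Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] studies the optimal error of randomized hypotheses and how to attain it efficiently. Additive and subtractive noise were separated for distribution learning in [BBKL23]. We know of no earlier comparison of malicious and nasty noise for intermediate families of distributions or for typical targets.

Learning most targets in a class was studied in [BFKL93, Nan21]. Our codes combine Reed–Solomon codes with random sets, in the tradition of superimposed codes [KS64, INR10] and extractor codes [TZ04]. The proof of Theorem 2 uses the classical device of running a learner on an empirical distribution, followed by Occam's razor [BEHW87].

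### 1.3 Future work

We do not settle the boundary case $\sigma=\eta^*$. We also leave open the $\mathrm{poly}(d)$ gap between Theorems 1 and 2 and the constants in Theorem 4. Like the class in [BHMS25], our classes are specified by a random string of polynomial length, and explicit versions would be welcome.

## 2 Technical overview

### 2.1 Proof sketch for Theorems 1 and 2

An unknown distribution may avoid any fixed region of the domain, so the key cannot be stored in one. Instead we fix many sparse random sets $B_{i,v}\subseteq X$, indexed by pairs of field elements. A concept is a pseudorandom function $f_k$ overwritten with $+1$ on the sets $B_{i,p(i)}$. The low coefficients of the polynomial $p$ spell out $k$, and its high coefficients are random. A nasty adversary simply restores $f_k$.

The sets are chosen so that *every* small data set meets all but a few of them in the expected proportion. We use this property twice.

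- For the clean points, which do not depend on $p$, it shows that most of the sets chosen by $p$ receive their share of examples.
- For the positive examples, which the adversary influences, it shows that few sets receive more than their share.

Now there are two cases. If there are noticeably fewer positive examples than clean points, then the chosen sets are over-represented among the positive examples, and list decoding finds $p$. Otherwise the constant $+1$ already agrees with about as many examples as there are clean points, which is all we need.

Repeated points would spoil both counts, so we cap multiplicities and memorize frequent points. Discarding frequent points would not work, because the adversary could then delete an example by repeating it.

For Theorem 2, observe that drawing from a nasty sample looks like malicious noise applied to the uniform distribution on its surviving points. That distribution has a short description.

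### 2.2 Proof sketch for Theorems 3 and 4

A learner can create a density floor by adding uniform points with random labels. Half of them are correct and form the floor, and the other half count as malicious noise. A floor $\sigma$ uses up $\sigma(1-\eta)$ of the noise budget $\eta$. Some budget is left over exactly when $\sigma<\eta^*$.

Above the threshold we write the key as sparse $+1$ marks on a background of $-1$'s. Every true mark receives its share of examples. Forging that share everywhere would cost the adversary more than $\eta$, so a constant fraction of the locations stay unmarked. The true codeword avoids these locations, and this allows list decoding. For Theorem 4 the distribution may also hide some true marks, and $a_{\mathbb D}$ bounds how many.

## 3 Definitions and preliminaries

Throughout, $d$ is sufficiently large, $b\ge1$ is an arbitrary constant, and $\gamma$ is the largest power of $1/2$ with $\gamma\le d^{-b}/8$.

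Efficient algorithms and their hypotheses are polynomial-size circuits, and one-way functions are taken to be secure against such circuits. If one-way functions exist, so does a pseudorandom function family $\{f_k:X\to\{\pm1\}\}_{k\in\{0,1\}^d}$ [GGM86, HILL99].

Inequalities between measures are pointwise, and $U_T$ is uniform on $T$. For a multiset $Y$, we write $Y(B)$ for the number of its elements in $B$, counted with multiplicity.

### 3.1 Learning with noise

Let $D_c$ be the law of $(x,c(x))$ for $x\sim D$. An algorithm *$(\varepsilon,\delta)$-learns $c$ under $D$* if, against every adversary, its hypothesis $h$ satisfies $\mathrm{err}_D(h,c):=\Pr_{x\sim D}[h(x)\ne c(x)]\le\varepsilon$ with probability at least $1-\delta$. It learns $\mathcal C$ *over* $\mathbb D$ if this holds for all $c\in\mathcal C$ and $D\in\mathbb D$. We use three noise models, each at rate $\eta$.

- **Malicious.** Each of $n$ independent draws from $D_c$ is, independently with probability $\eta$, given to the adversary to replace. We write $G$ for the multiset of unlabeled points at the other positions. *The law of $G$ does not depend on $c$.*
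- **Nasty.** The adversary sees $n$ independent draws from $D_c$ and replaces a subset of its choice. The size of this subset must have marginal law $\mathrm{Bin}(n,\eta)$.
- **TV.** The examples are independent draws from a distribution within total variation distance $\eta$ of $D_c$.

Our learners withstand the *strong* malicious adversary, which sees the whole sample before acting. Our reductions assume tolerance only of the standard, online one.

**Fact 3.1.** *If $Q\ge(1-\eta)D_c$ is a distribution, an online malicious adversary of rate $\eta$ can make the examples independent draws from $Q$.*

It does so by drawing its replacements from $(Q-(1-\eta)D_c)/\eta$.

**Fact 3.2** ([BHMS25, Section 4], building on [BV25]). *Suppose $A$ uses $n$ examples and $(\varepsilon,\delta)$-learns $\mathcal C$ under $D$ at TV rate $\alpha$. Then running $A$ on a random $n$-element subsample of $O(n^4d^2/\nu^4)$ examples $(\varepsilon,\delta+\nu)$-learns $\mathcal C$ under $D$ at nasty rate $\alpha$.*

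**Lemma 3.3** (Selecting a hypothesis). *Fix $c$, $D$, a malicious rate $\eta<1/2$, and a set $\mathcal H$ of functions. Let $\gamma^2n\ge\ln|\mathcal H|+d$. With probability at least $1-2e^{-2d}$, we have $|G|\ge(1-\eta-\gamma)n$, and every $h\in\mathcal H$ agreeing with at least $|G|-2\gamma n$ examples of the corrupted sample has error at most $\eta^*+d^{-b}$.*

*Proof.* We have $|G|\sim\mathrm{Bin}(n,1-\eta)$ and $G(\{h\ne c\})\sim\mathrm{Bin}(n,(1-\eta)\mathrm{err}_D(h,c))$. By Hoeffding's inequality, none of these counts is more than $\gamma n$ below its mean, except with probability $(|\mathcal H|+1)e^{-2\gamma^2n}\le2e^{-2d}$. For $h$ as in the statement,
$$(1-\eta)\,\mathrm{err}_D(h,c)-\gamma\le\frac{G(\{h\ne c\})}n\le\frac{n-|G|+2\gamma n}n\le\eta+3\gamma .$$
So its error is at most $\eta^*+8\gamma$. ∎

### 3.2 Pseudorandom functions

**Lemma 3.4** (Erasing the key). *Let $X_{\rm val}\subseteq X$ be efficiently decidable, with $U(X_{\rm val})=\Omega(1)$. Let $D$ be efficiently samplable and constant on $X_{\rm val}$. Let $g_k$ equal $f_k$ on $X_{\rm val}$ and $-1$ elsewhere. Draw $k$ uniformly, and let the target agree with $g_k$ outside a set $W$ with $D(W)\le\alpha$, where $W$ may be random and depend on $k$.*

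*Then a nasty adversary of rate $\alpha$ forces every efficient learner, except with negligible probability, to have error at least*
$$\tfrac12D(X_{\rm val})-D(W\cap X_{\rm val})-\gamma .$$

*Proof.* The adversary selects every example in $W$. It selects each other example independently with probability $(\alpha-D(W))/(1-D(W))$. The number selected is $\mathrm{Bin}(n,\alpha)$. It relabels these examples by $g_k$, so the learner sees independent draws from $D_{g_k}$.

Given an oracle $f$, a distinguisher simulates this sample with $f$ in place of $f_k$ and obtains $h$. It then estimates $\Pr_D[x\in X_{\rm val},\,h(x)\ne f(x)]$ from $d/\gamma^2$ fresh points, and accepts if the estimate is below $(D(X_{\rm val})-\gamma)/2$.

Except with negligible probability, the fresh points in $X_{\rm val}$ are distinct and new. For a truly random $f$ their labels are then fair coins, so the distinguisher accepts with negligible probability. By pseudorandomness the same holds for $f_k$. Hoeffding's inequality now gives $\Pr_D[x\in X_{\rm val},\,h(x)\ne f_k(x)]\ge D(X_{\rm val})/2-\gamma$, except with negligible probability. The target equals $f_k$ on $X_{\rm val}\setminus W$, and the bound follows. ∎

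### 3.3 Codes and sampling sets

**Fact 3.5** ([GS99]). *Let $F$ be a finite field and $Z\subseteq F^2$. If $a^2>\Delta|Z|$, then all polynomials of degree at most $\Delta$ whose graphs contain at least $a$ points of $Z$ can be listed in time $\mathrm{poly}(|F|)$.*

**Lemma 3.6** (Sampling sets). *Let $n,\tau,|J|,1/\rho\le\mathrm{poly}(d)$, where $\rho$ is a power of $1/2$ and $\gamma^2\rho n\ge3\tau d$. Let $V$ be a set of at least $n$ strings of length $d$. There are sets $B_z\subseteq V$ for $z\in J$, with membership decided by a polynomial-size circuit, such that:*

*(i) $|B_z|\le2\rho|V|$ for every $z$.*

*(ii) For every multiset $Y$ of at most $n$ elements of $V$, with multiplicities at most $\tau$, fewer than $L:=(d+2)n$ indices $z$ satisfy*
$$\big|Y(B_z)-\rho|Y|\big|>\gamma\rho n .$$

We call the indices in (ii) *exceptional for $Y$*.

*Proof.* Let the bits $\mathbf 1[x\in B_z]$ have mean $\rho$ and be $nL$-wise independent. A random polynomial of degree less than $nL$ over a field of size $2^{2d}$ supplies such bits with a polynomial-size circuit.

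Fix $Y$ and $z$. Then $Y(B_z)/\tau$ is a sum of independent $[0,1]$-valued variables, with mean at most $\rho n/\tau$. By Bernstein's inequality, $z$ is exceptional with probability at most $2\exp(-\gamma^2\rho n/(3\tau))\le2e^{-d}$.

For fixed $Y$, any $L$ of these events are independent, since they involve at most $nL$ bits. There are at most $2^{(d+1)n}$ multisets $Y$. So (ii) fails with probability at most
$$2^{(d+1)n}\,(2|J|e^{-d})^L\le2^{(d+1)n-L}=2^{-n}.$$

For (i), partition $V$ into $\lceil|V|/n\rceil$ sets of size at most $n$. Except with probability $2^d|J|\cdot2e^{-d}=o(1)$, no index is exceptional for any part. Summing over the parts then gives $|B_z|\le(1+2\gamma)\rho|V|$. ∎

## 4 A separation under every distribution: Proof of Theorem 1

**Theorem 5.** *Assume one-way functions exist, and let $t\le\mathrm{poly}(d)$ be a positive integer. There are an efficiently evaluable class $\{c_p\}_{p\in P}$ and an efficient learner using $n=O((t+d)\,d^{10b+5})$ examples such that:*

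*(a) For every distribution $D$ and every $\eta<1/2$, for all but a $2^{-t}$ fraction of $p\in P$, the learner $(\eta^*+d^{-b},2^{-d})$-learns $c_p$ under $D$ at malicious rate $\eta$.*

*(b) For uniform $p\in P$, under $U$ at nasty rate $d^{-b}$, every efficient learner can be forced to have error at least $1/2-d^{-b}$, except with negligible probability.*

### 4.1 The concept class

Set
$$r=t+d+1,\qquad\Delta=d+r,\qquad\tau=2(d+1)/\gamma^2,\qquad K=3\tau d/\gamma^3 .$$
Let $w$ be the least power of two exceeding $4\Delta(d+2)K$, and set
$$\rho=\gamma/w,\qquad n=Kw,\qquad L=(d+2)n .$$
Then $n=O(\Delta d^5/\gamma^{10})$ as claimed, and
$$\gamma^2\rho n=3\tau d,\qquad (w/2)^2>\Delta L,\qquad r\le w/2. \tag{1}$$

Let $F$ be a field whose size $q$ is the least power of two with $q\ge2L$. Let $I\subseteq F$ consist of $w$ nonzero elements. Take sets $B_{i,v}\subseteq X$ from Lemma 3.6, with $V=X$ and $J=I\times F$.

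Let $P$ consist of the polynomials
$$p(z)=\sum_{j=0}^{d-1}k_jz^j+z^dg(z),\qquad k\in\{0,1\}^d,\quad g\in F[z],\quad\deg g<r .$$
For $p\in P$ define
$$W_p=\bigcup_{i\in I}B_{i,p(i)},\qquad c_p(x)=\begin{cases}+1&x\in W_p,\\ f_k(x)&x\notin W_p.\end{cases}$$

### 4.2 Proof of part (b): hardness with nasty noise

By Lemma 3.6(i), $U(W_p)\le2\rho w=2\gamma\le d^{-b}$. Lemma 3.4 with $X_{\rm val}=X$ gives error at least $1/2-3\gamma$. ∎

### 4.3 Proof of part (a): learning with malicious noise

Let $S(x,y)$ be the number of copies of $(x,y)$ in the corrupted sample.

> **The learner.**
>
> 1. Form the multiset $Y$ with multiplicities $Y(x)=\min\{\tau,S(x,+1)\}$. Compute the set $Z\subseteq I\times F$ of indices exceptional for $Y$.
> 2. List every $p'\in P$ whose graph contains at least $w/2$ points of $Z$.
> 3. Define $h_0(x)=-1$ if $S(x,-1)\ge\tau$ and $S(x,-1)>S(x,+1)$. Otherwise $h_0(x)=+1$.
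> 4. Among $h_0$ and the listed concepts $c_{p'}$, output one that agrees with the most examples.

Whatever the adversary does, $|Z|<L$. So Step 2 is efficient by (1) and Fact 3.5.

For the analysis, cap the clean points in the same way: $G'(x)=\min\{\tau,G(x)\}$. Say that $G$ *hides* $p$ if at least $r$ of the indices $(i,p(i))$ are exceptional for $G'$.

**Claim 4.1.** *For every $D$ and $\eta$, all but a $2^{-t}$ fraction of $p\in P$ satisfy $\Pr_G[G\text{ hides }p]\le2^{-d-1}$.*

*Proof.* Fix $G$ and draw $p$ uniformly. The values of $p$ at any $r$ distinct nonzero points are independent and uniform. Fewer than $L$ indices are exceptional for $G'$. Hence $G$ hides $p$ with probability at most $\binom Lr q^{-r}\le2^{-r}$.

The law of $G$ does not depend on $p$, so $\mathbb E_p\Pr_G[G\text{ hides }p]\le2^{-t-d-1}$. Markov's inequality finishes the proof. ∎

**Claim 4.2.** *If the target is $c_p$ and $G$ does not hide $p$, then some candidate in Step 4 agrees with at least $|G|-2\gamma n$ examples.*

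*Proof.* **Case 1: $|G'|>|Y|+2\gamma n$.** Let $z=(i,p(i))$ be an index that is not exceptional for $G'$. Every clean point in $B_z$ is labeled $+1$, so $Y(x)\ge G'(x)$ on $B_z$. Therefore
$$Y(B_z)\ge G'(B_z)\ge\rho|G'|-\gamma\rho n>\rho|Y|+\gamma\rho n,$$
and $z\in Z$. There are more than $w-r\ge w/2$ such indices. So $c_p$ is listed, and it agrees with all $|G|$ clean examples.

**Case 2: $|G'|\le|Y|+2\gamma n$.** We show that for every $x$,
$$S(x,h_0(x))\ge G(x)-G'(x)+Y(x). \tag{2}$$
The definition of $h_0$ gives $S(x,h_0(x))\ge S(x,+1)\ge Y(x)$. This proves (2) when $G(x)\le\tau$.

Suppose instead that $G(x)>\tau$. The right side of (2) is then at most $G(x)$.

- If $c_p(x)=+1$, the left side is at least $S(x,+1)\ge G(x)$.
- If $c_p(x)=-1$, then $S(x,-1)\ge G(x)>\tau$. So $h_0(x)$ is a most frequent label of $x$, and the left side is again at least $G(x)$.

Summing (2) over $x$ shows that $h_0$ agrees with at least $|G|-|G'|+|Y|\ge|G|-2\gamma n$ examples. ∎

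To finish, let $\mathcal H$ contain all the concepts $c_{p'}$ and all functions that equal $-1$ on at most $n/\tau$ points. Every candidate lies in $\mathcal H$. Since $\ln q\le d$,
$$\ln|\mathcal H|+d\le(\Delta+1)d+(d+1)n/\tau=(\Delta+1)d+\gamma^2n/2\le\gamma^2n .$$
Take any $p$ satisfying the conclusion of Claim 4.1. By Claim 4.2 and Lemma 3.3, the output has error at most $\eta^*+d^{-b}$, except with probability $2^{-d-1}+2e^{-2d}\le2^{-d}$. ∎

### 4.4 Application to families of distributions

**Corollary 4.3.** *In the setting of Theorem 5, fix $\eta<1/2$ and a family $\mathbb D$ of at most $2^{t-1}$ distributions. There is a subclass that is $(\eta^*+d^{-b},2^{-d})$-learned over $\mathbb D$ at malicious rate $\eta$, and for which part (b) still holds.*

*Proof.* Keep the $p$ for which (a) holds for every $D\in\mathbb D$. At least half of $P$ remains, so the negligible probability in (b) at most doubles. ∎

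The same learner works for any distribution within total variation distance $2^{-d}$ of $\mathbb D$, with failure probability at most $(n+1)2^{-d}$. Rounding biases to multiples of $2^{-2d}$ therefore covers all product distributions with $t=O(d^2)$. Counting circuits covers all samplers of size $M\ge d$ with $t=O(M\log M)$.

## 5 A small family that suffices: Proof of Theorem 2

Let $\mathbb M_m$ be the family of uniform distributions on nonempty multisets of at most $m$ points of $X$. It has at most $2^{(d+1)m}$ members.

**Theorem 6.** *Let $\eta,\nu\in(0,1)$, let $A$ use $n$ examples, and put $m=\lceil(n(d+1)+\ln(2/\nu))/\nu^2\rceil$. Let $A'$ take $m$ examples and run $A$ on $n$ of them, drawn with replacement.*

*If $A$ $(\varepsilon,\delta)$-learns a target $c$ under every member of $\mathbb M_m$ at malicious rate $\eta$, then $A'$ $(\varepsilon(1-\eta)+\eta+2\nu,\ \delta+2\nu)$-learns $c$ under every distribution at nasty rate $\eta$.*

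*Proof.* Let $\hat\eta m\sim\mathrm{Bin}(m,\eta)$ be the number of replaced examples. Condition on the clean sample and on the adversary's choices. The input to $A$ then consists of independent draws from $(1-\hat\eta)E_c+\hat\eta O$. Here $E\in\mathbb M_m$ is uniform on the surviving points and $O$ is uniform on the replacements. If either collection is empty, use any point mass in its place.

Changing $\hat\eta$ to $\eta$ in this mixture changes the law of the $n$ draws by at most
$$\sqrt{\frac{n(\hat\eta-\eta)^2}{2\eta(1-\eta)}}$$
in total variation, by Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$. The expectation of this quantity is at most $\sqrt{n/(2m)}\le\nu$.

By Fact 3.1, with probability at least $1-\delta-\nu$ the output $h$ has error at most $\varepsilon$ under $E$. In that case it errs on at most an $\varepsilon(1-\hat\eta)+\hat\eta$ fraction of the $m$ original clean examples.

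The coins of $A$ are independent of the clean sample. Once they are fixed, $A$ has at most $2^{n(d+1)}$ possible outputs. By Hoeffding's inequality, each of these has true error at most $\nu$ above its error on the clean sample, and also $\hat\eta\le\eta+\nu$, except with probability $(2^{n(d+1)}+1)e^{-2\nu^2m}\le\nu$. Combining the bounds proves the theorem. ∎

For constant $\nu$ the family has size $2^{O(nd^2)}$, which gives Theorem 2.

The theorem also limits the fraction in Theorem 5(a). Suppose a learner misses at most a $2^{-t}$ fraction of the targets under each distribution, with $t\ge(d+1)m+d$. A union bound over $\mathbb M_m$ shows that $A'$ learns all but a $2^{-d}$ fraction of the targets with nasty noise.

## 6 The threshold for density floors: Proof of Theorem 3

**Theorem 7.** *Fix constants $0<\eta<1/2$ and $0\le\sigma\le1$.*

*(a) Suppose $\sigma<\eta^*$, and set*
$$\alpha_0=\frac{\eta-\sigma(1-\eta)}{1-2\sigma(1-\eta)}>0 .$$
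*If $\mathcal C$ is efficiently $(\varepsilon,\delta)$-learnable over $\mathbb F_\sigma$ at malicious rate $\eta$, then it is efficiently $(\frac\varepsilon{1-\sigma}+\alpha_0,\ \delta+d^{-b})$-learnable over all distributions at nasty rate $\alpha_0$.*

*(b) Suppose $\sigma>\eta^*$ and one-way functions exist. For every constant $\xi>0$, some class is efficiently $(\eta^*+d^{-b},2^{-d})$-learnable over $\mathbb F_\sigma$ at malicious rate $\eta$ and has the following property. Under one fixed $D_0\in\mathbb F_\sigma$, at nasty rate $d^{-b}$, every efficient learner can be forced to have error at least $(1-\eta^*)/2-\xi$ on a random target, except with negligible probability.*

When $\eta<1/4$ and $\xi$ is small, the second error in (b) exceeds the first by a constant. We prove both ingredients in the generality that Section 7 needs.

### 6.1 Proof of part (a): building a floor

**Lemma 6.1.** *Let $\sigma<\eta^*$ and $0\le\alpha\le\alpha_0$, and fix $D$. Suppose $A$ $(\varepsilon,\delta)$-learns $\mathcal C$ at malicious rate $\eta$ under $\sigma U+(1-\sigma)D^+$, for every distribution $D^+\le D/(1-\alpha)$. Then $\mathcal C$ is $(\frac\varepsilon{1-\sigma}+\alpha,\ \delta+d^{-b})$-learnable under $D$ at nasty rate $\alpha$. The new learner has polynomial overhead and does not depend on $D$.*

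*Proof.* By Fact 3.2 it suffices to handle TV noise. Let $R$ be within distance $\alpha$ of $D_c$. The measure $\min\{R,D_c\}$ has mass at least $1-\alpha$. Normalizing it gives a distribution $D^+$ with
$$R\ge(1-\alpha)D^+_c\qquad\text{and}\qquad D\ge(1-\alpha)D^+ .$$

Put $\beta=2\sigma(1-\eta)$. Independently with probability $\beta$, replace each example by a uniform point with a uniform label. Since $(1-\beta)(1-\alpha_0)=(1-\eta)(1-\sigma)$, the resulting distribution $Q$ satisfies
$$Q\ge(1-\beta)(1-\alpha)D^+_c+\tfrac\beta2U_c\ge(1-\eta)\big(\sigma U+(1-\sigma)D^+\big)_c .$$

Run $A$ on these examples. By Fact 3.1, with probability at least $1-\delta$ its hypothesis has error at most $\varepsilon$ under $\sigma U+(1-\sigma)D^+$. Its error is then at most $\varepsilon/(1-\sigma)$ under $D^+$, and at most $\varepsilon/(1-\sigma)+\alpha$ under $D$. ∎

Every distribution $\sigma U+(1-\sigma)D^+$ lies in $\mathbb F_\sigma$, so part (a) follows.

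### 6.2 Proof of part (b): marks that cannot all be forged

For a dyadic constant $\kappa\in(0,1)$, let $X_{\rm key}$ consist of the lexicographically first $\kappa2^d$ points. Let $X_{\rm val}$ be the rest, and let $g_k$ be as in Lemma 3.4.

**Proposition 6.2.** *Fix constants $\eta<1/2$, $s>0$, $\theta\ge0$ and $\zeta>0$. Let $\rho\ge1/\mathrm{poly}(d)$ be a power of $1/2$ with*
$$\frac{\eta^*}{s\kappa}+2\rho+\theta\le1-\zeta. \tag{3}$$
*There is a class $\{c_k\}_{k\in\{0,1\}^d}$ in which $c_k$ differs from $g_k$ on a set $W_k\subseteq X_{\rm key}$ with $U(W_k)\le2\rho\kappa$. One efficient algorithm $(\eta^*+d^{-b},2^{-d})$-learns this class at malicious rate $\eta$ under every $D$ satisfying*
$$D(A)<s\,U(A)\ \Longrightarrow\ U(A)\le\theta\rho\kappa\qquad\text{for all }A\subseteq X. \tag{4}$$

*Proof.* **The concept class.** Let $N$ be the least power of two with $N\ge3d/(\gamma^2\rho)$, and let $L=(d+2)N$. Let $F$ be a field whose size $w$ is the least power of two exceeding $dL/\gamma^2$. Apply Lemma 3.6 with $V=[N]$, size bound $N$, $\tau=1$ and $J=F$. This gives sets $B_v\subseteq[N]$.

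Split $X_{\rm key}$ into $wN$ equal intervals, called *cells* and indexed by $F\times[N]$. Each has measure $u=\kappa/(wN)$. Let $p_k(z)=\sum_{j<d}k_jz^j$. Let $W_k$ be the union of the cells $(i,j)$ with $j\in B_{p_k(i)}$, and let $c_k$ equal $+1$ on $W_k$ and $g_k$ elsewhere. By Lemma 3.6(i), $W_k$ contains at most a $2\rho$ fraction of the cells.

> **The learner.** Take $n$ examples, where $n$ is a sufficiently large polynomial.
>
> 1. Call a cell *marked* if it contains at least $(1-\gamma)(1-\eta)sun$ examples labeled $+1$.
> 2. Let $Y_i=\{j:(i,j)\text{ is unmarked}\}$ and $Z=\{(i,v):v\text{ is exceptional for }Y_i\}$.
> 3. List every $k'$ for which the graph of $p_{k'}$ contains at least $\gamma w$ points of $Z$.
> 4. Output a listed $c_{k'}$ that agrees with the most examples, or any concept if the list is empty.

We have $|Z|<wL$ and $(\gamma w)^2>dwL$. So Step 3 is efficient by Fact 3.5.

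**Typical events.** Call a cell *dark* if its $D$-measure is less than $su$. Applying (4) to the union of the dark cells shows that there are at most $\theta\rho wN$ of them.

By a Chernoff bound, except with probability $e^{-2d}$, every cell that is not dark contains at least $(1-\gamma)(1-\eta)sun$ points of $G$. Assume this event, and also the event of Lemma 3.3 for $\mathcal H=\{c_{k'}\}$. Both hold with probability at least $1-2^{-d}$. Let $c_k$ be the target. Then *every unmarked cell of $W_k$ is dark*.

**Many cells are unmarked.** Every positive example in a cell outside $W_k$ comes from the adversary, who supplies at most $(\eta+\gamma)n$ examples. So by (3), the fraction of cells that are unmarked is at least
$$1-2\rho-\frac{\eta+\gamma}{(1-\gamma)(1-\eta)s\kappa}\ge\theta+\zeta-o(1)\ge\theta+2\gamma. \tag{5}$$

**The key is listed.** Let $T=\{i:(i,p_k(i))\in Z\}$. For $i\notin T$ we have $|Y_i\cap B_{p_k(i)}|\ge\rho(|Y_i|-\gamma N)$. The left side counts unmarked cells of $W_k$, and these are dark. Summing over $i\notin T$ and dividing by $\rho$ gives
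$$\sum_{i\notin T}|Y_i|\le(\theta+\gamma)wN .$$
By (5), $\sum_i|Y_i|\ge(\theta+2\gamma)wN$. Since each $|Y_i|\le N$, we get $|T|\ge\gamma w$, so $k$ is listed. The output therefore agrees with at least $|G|$ examples, and Lemma 3.3 bounds its error. ∎

*Proof of Theorem 7(b).* Choose a dyadic $\kappa<1$ with $\eta^*<\sigma\kappa<\eta^*+\xi$. Apply Proposition 6.2 with $s=\sigma$, $\theta=0$ and $\rho=\gamma$. Condition (3) holds for some constant $\zeta>0$. Condition (4) holds vacuously for every $D\in\mathbb F_\sigma$.

Let $D_0=\sigma U+(1-\sigma)U_{X_{\rm val}}$. Then $D_0\in\mathbb F_\sigma$, $D_0(W_k)\le2\gamma\le d^{-b}$, and $D_0(X_{\rm val})=1-\sigma\kappa$. Lemma 3.4 gives error at least $(1-\sigma\kappa)/2-\gamma\ge(1-\eta^*)/2-\xi$. ∎

## 7 Convex symmetric families: Proof of Theorem 4

**Theorem 8.** *Let $\mathbb D$ be a nonempty convex symmetric family, and fix a constant $0<\eta\le1/10$.*

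*(a) Let $\alpha=\min\{a_{\mathbb D}(\eta/2),\eta/2\}$. If $\mathcal C$ is efficiently $(\varepsilon,\delta)$-learnable over $\mathbb D$ at malicious rate $\eta$, then it is efficiently $(\frac\varepsilon{1-\eta/2}+\alpha,\ \delta+d^{-b})$-learnable under $U$ at nasty rate $\alpha$.*

*(b) Assume one-way functions exist and $\bar a:=\max\{a_{\mathbb D}(8\eta),d^{-b}\}\le1/128$. Some class is efficiently $(\eta^*+d^{-b},2^{-d})$-learnable over $\mathbb D$ at malicious rate $\eta$ and has the following property. Under $U$, at any nasty rate of at least $16\bar a$, every efficient learner can be forced to have error at least $1/4-d^{-b}$ on a random target, except with negligible probability.*

*Proof of (a).* Put $\sigma=\eta/2$ and $a=a_{\mathbb D}(\sigma)<1$. Averaging any member of $\mathbb D$ over all permutations shows that $U\in\mathbb D$. This settles the case $a=0$, where there is no noise.

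Otherwise take a set $A$ and $D\in\mathbb D$ with $U(A)=a$ and $D(A)\le\sigma a$. Averaging $D$ over the permutations that preserve $A$ gives
$$\sigma'U+(1-\sigma')U_{X\setminus A}\in\mathbb D,\qquad\text{where }\sigma'=D(A)/a\le\sigma .$$
Mixing with $U$ raises $\sigma'$ to $\sigma$. By symmetry, $\sigma U+(1-\sigma)U_T\in\mathbb D$ for every $T$ with $U(T)=1-a$.

These $U_T$ are the vertices of the polytope of distributions $D^+\le U/(1-a)$, because $(1-a)2^d$ is an integer. Since $\alpha\le a$, convexity gives $\sigma U+(1-\sigma)D^+\in\mathbb D$ for every distribution $D^+\le U/(1-\alpha)$. Finally $\sigma<\eta^*$ and $\alpha\le\eta/2\le\alpha_0$, so Lemma 6.1 applies with $D=U$. ∎

*Proof of (b).* Apply Proposition 6.2 with $\kappa=1/2$, $s=8\eta$, $\theta=1/4$, and $\rho$ the power of $1/2$ in $[8\bar a,16\bar a)$.

The left side of (3) is at most $\frac5{18}+\frac14+\frac14<1$. Every $D\in\mathbb D$ satisfies (4), since $a_{\mathbb D}(8\eta)\le\rho/8=\theta\rho\kappa$. Also $U(W_k)\le\rho\le16\bar a$, so Lemma 3.4 gives error at least $1/4-\gamma$. ∎

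**Example.** For a constant $p\ge1$, let $\mathbb D=\{D:\mathbb E_{x\sim U}[(U(x)/D(x))^p]\le2\}$. This family is convex and symmetric.

If $D(A)\le sU(A)$, Jensen's inequality shows that the expectation is at least $U(A)s^{-p}$. Hence $a_{\mathbb D}(s)\le2s^p$. Conversely, for $s<1$ and $U(A)\le s^p$, the distribution $sU+(1-s)U_{X\setminus A}$ lies in $\mathbb D$. Hence $a_{\mathbb D}(s)\ge s^p-2^{-d}$.

So for small constant $\eta$, tolerating malicious rate $\eta$ over $\mathbb D$ guarantees nasty rate $(\eta/2)^p-2^{-d}$ under $U$. If one-way functions exist, it does not guarantee rate $32(8\eta)^p$.
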